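# Optimal Generic Bounds on the Maximum Deviations in Sequential Prediction: An Entropic and Spectral Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the smallest maximum deviation, and more generally the smallest $\mathcal L_p$ norm, of the $m$-step prediction error that is compatible with a given power spectrum and entropy rate. The answer is a single-letter formula in which the spectrum enters through one $m\times m$ matrix. It exceeds the entropy-rate bound of Fang and Zhu unless an explicit eigenvalue condition holds, and the ratio of the two is unbounded. For $1$-step prediction the bound is explicit, and the extremal error is white and either uniform or truncated Gaussian.

## 1. Introduction

A predictor that runs inside a controller or another safety-critical system is often judged by its largest error. One would like to know, from a few statistics of the data and before choosing an algorithm, which worst-case specifications are out of reach.

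Information theory supplies such limits. With entropies in nats, Fang and Zhu [1] proved that every predictor $\hat x_k=f_k(x_{0,\dots,k-1})$ satisfies
$$\|x_k-\hat x_k\|_\infty\ge \tfrac12\exp h(x_k\mid x_{0,\dots,k-1}).\tag{1}$$
For a stationary sequence with power spectrum $S$, entropy rate $h$ and negentropy rate $J$, they deduced the lower bound
$$\tfrac12\mathrm e^{h}=\sqrt{\pi\mathrm e/2}\;c_0\,\mathrm e^{-J},\tag{2}$$
where $c_0^2$ is the Kolmogorov–Szegő variance of $S$. They later extended it to $\mathcal L_p$ norms [2, 3], where it reads
$$F_p=\frac{\mathrm e^h}{2\,\Gamma(1+1/p)\,(p\mathrm e)^{1/p}},\qquad F_\infty=\tfrac12\mathrm e^h.\tag{3}$$
These are the strongest bounds in terms of $S$ and $J$ that we know of.

In linear prediction theory [4], the spectrum determines the mean-square error at every horizon. Entropy bounds on the $1$-step mean-square error of nonlinear predictors go back to Kanter [5] and to Shepp, Slepian and Wyner [6]; see also [7]. Mitchell, Robertson and Wright [8] use ARMA parameters to bound the mean-square gain from extra information. For the maximum deviation, (2) leaves two gaps. It never exceeds $2.07c_0$, although Gaussian data force an infinite deviation. It also does not grow with the horizon.

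We close both gaps. Let $D_{m,p}(S,J)$ be the infimum of the $\mathcal L_p$ norm of the $m$-step error, taken over all predictors and all stationary sequences with spectrum $S$ and negentropy rate $J$. By definition, no generic bound in terms of $S$ and $J$ can be larger.

- The main result, Theorem 4, gives a single-letter formula for $D_{m,p}(S,J)$ for every $S$, $J>0$, $m\ge1$ and $1\le p\le\infty$.
- Theorems 5 and 6 evaluate it for $p=\infty$ when $m=1$ or $m\to\infty$, and for $p=2$ at every horizon. Corollary 2 shows that for $p=\infty$ it grows like $\sqrt{2\ln(1/J)}$ as $J\to0$.
- Theorem 7 says exactly when (2) and (3) are optimal.
- Theorem 3 strengthens (1) itself, with no stationarity assumption. It uses one second moment, as (1) cannot be improved from the entropy alone.

Several ingredients are borrowed. Truncated Gaussians are the classical entropy maximizers under peak and power constraints [9, 10], and [11] treats peak and correlation constraints. We use the martingale description of forecast revisions from [12]. The construction that matches the lower bound combines Carathéodory–Schur interpolation with quantization index modulation [13], dithering and noise shaping.

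Section 2 collects the tools. Section 3 treats estimation, Section 4 treats prediction, and Section 5 concludes.

## 2. Preliminaries

Stationary sequences are strictly stationary and indexed by $\mathbb Z$. All functions are measurable. We write $\preceq$ for the positive semidefinite order and $|A|$ for the Lebesgue measure of a set $A$. For a standard normal variable $Z$, we put $P(t)=\mathbb P(|Z|\le t)$. Standard properties of discrete entropy $H$ and differential entropy $h$ are in [9].

The maximum deviation of an error is its essential supremum norm. In [1] it is measured from the mean of the error. Subtracting the mean only changes the predictor by a constant, so our lower bounds cover that convention too.

A *spectrum* is an even function $S\ge0$ on $[-\pi,\pi]$ with $S$ and $\ln S$ integrable. Integrability of $\ln S$ is necessary for a finite entropy rate. Write $S=|C|^2$ on the unit circle, where $C(z)=\sum_{j\ge0}c_jz^j$ is outer, has real coefficients, and $c_0>0$. The covariances are $R(l)=\sum_jc_jc_{j+l}$ for $l\ge0$. The entropy rate $h=h(x_0\mid x_{<0})$ and the negentropy rate $J\ge0$ are related by
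$$h=\tfrac12\ln(2\pi\mathrm e\,c_0^2)-J.\tag{4}$$

For scalars or row vectors $b_0,\dots,b_{m-1}$, let $T(b)$ be the lower triangular block Toeplitz matrix with blocks $b_{i-j}$, $0\le j\le i<m$. Put
$$\Sigma_m=T(c)T(c)^{\mathsf T},\qquad \sigma_m^2=c_0^2+\dots+c_{m-1}^2.$$
Then $\Sigma_m$ is the error covariance of the best linear prediction of $x_{0,\dots,m-1}$ from $x_{<0}$ [4]. Its determinant is $c_0^{2m}$, and its last diagonal entry is $\sigma_m^2$.

We use five classical results.

- **Prékopa [14].** Marginals of log-concave functions are log-concave.
- **Šidák [15].** For a centered Gaussian vector $X$, $\mathbb P(|X_i|\le t_i\text{ for all }i)\ge\prod_i\mathbb P(|X_i|\le t_i)$.
- **Brascamp–Lieb [16, Theorem 5.1].** Conditioning a standard Gaussian vector on a convex set of positive measure does not increase any centered absolute moment of order at least $1$ of a linear functional.
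- **Entropy power inequality [17].** For independent $X,Y$ of finite variance and $0<t<1$, $h(\sqrt{1-t}X+\sqrt tY)\ge(1-t)h(X)+th(Y)$.
- **Carathéodory–Schur [18].** If row vectors $\phi_0,\dots,\phi_{m-1}$ satisfy $\|T(\phi)\|\le1$, they are the first Taylor coefficients of an analytic row function with $\|\phi(z)\|\le1$ on the unit disc. For real data, averaging $\phi(z)$ with $\overline{\phi(\bar z)}$ makes all coefficients real.

For $D>0$ and a positive definite $m\times m$ matrix $\Sigma$, define
$$M(D,\Sigma)=\inf_{\Lambda\succeq0}\Big\{\tfrac12\operatorname{tr}(\Lambda\Sigma)+\ln\int_{[-D,D]^m}\mathrm e^{-t^{\mathsf T}\Lambda t/2}\,dt\Big\}.\tag{5}$$
The first lemma is standard maximum-entropy duality.

**Lemma 1.**

(i) *The infimum in (5) is attained at a unique $\Lambda_*$. The density $g_*\propto\mathrm e^{-t^{\mathsf T}\Lambda_*t/2}$ on $[-D,D]^m$ has entropy $M(D,\Sigma)$. Its covariance $K_*$ satisfies $K_*\preceq\Sigma$ and $\operatorname{tr}\Lambda_*(\Sigma-K_*)=0$.*

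(ii) *$M(D,\Sigma)\le m\ln 2D$, with equality if and only if $D^2/3\le\lambda_{\min}(\Sigma)$.*

(iii) *$M(\cdot,\Sigma)$ is an increasing bijection from $(0,\infty)$ onto $(-\infty,\frac12\ln\det(2\pi\mathrm e\Sigma))$.*

*Proof.* The objective is smooth and strictly convex. Restricting the integral to the ball of radius $(\operatorname{tr}\Lambda)^{-1/2}$ shows that it tends to infinity with $\operatorname{tr}\Lambda$. At the minimizer, the gradient $\frac12(\Sigma-K_*)$ is positive semidefinite and orthogonal to $\Lambda_*$. This gives (i). The point $\Lambda=0$ is optimal exactly when $\Sigma\succeq(D^2/3)I$, which gives (ii).

Let $D<D'$. Attainment gives $M(D,\Sigma)<M(D',\Sigma)$, and rescaling the integral gives $M(D',\Sigma)\le M(D,\Sigma)+m\ln(D'/D)$. So $M$ is continuous and strictly increasing. By (ii), it tends to $-\infty$ as $D\to0$.

The choice $\Lambda=\Sigma^{-1}$ gives $M<\frac12\ln\det(2\pi\mathrm e\Sigma)$. By Gibbs' inequality, $M$ bounds the entropy of every centered vector in the cube with covariance $\preceq\Sigma$. Applying this to $\Sigma^{1/2}\xi$, where $\xi$ has independent standard normal coordinates conditioned on a long symmetric interval, gives the limit as $D\to\infty$. □

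The second lemma is the usual averaging over shifts, with control of the entropy.

**Lemma 2.** *Let $X^{(n)}\in\mathbb R^n$ be random vectors, given for infinitely many $n$. Assume that the squares of all their coordinates are uniformly integrable, and that $\liminf h(X^{(n)})/n\ge h_0>-\infty$. Let $\mu_{n,l}$ be the average of the laws of the $n-l+1$ windows of length $l$ in $X^{(n)}$.*

*Then there is a stationary sequence of entropy rate at least $h_0$ such that, along a subsequence and for every $l$, $\mu_{n,l}$ converges to its $l$-dimensional law $\mu_l$. The convergence holds on every Borel set and for first and second moments.*

*Proof.* Tightness and a diagonal argument give consistent, shift-invariant weak limits $\mu_l$. The moments converge by uniform integrability.

For each residue modulo $l$, split $X^{(n)}$ into the windows starting at that residue and at most $2l$ single coordinates. The entropies of single coordinates are uniformly bounded above. Summing over the residues, and using subadditivity and concavity of entropy, we get
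$$l\,h(X^{(n)})\le(n-l+1)\,h(\mu_{n,l})+O(l^2).$$
Hence $\liminf h(\mu_{n,l})\ge lh_0$.

The relative entropy of a law $\mu$ from the standard Gaussian is $-h(\mu)+\frac l2\ln2\pi+\frac12\int\|t\|^2d\mu$. It is weakly lower semicontinuous, so $h(\mu_l)\ge lh_0$. It is also eventually bounded along $\mu_{n,l}$. The densities with respect to the Gaussian are therefore uniformly integrable, which upgrades weak convergence to convergence on Borel sets. □

## 3. Bounds for Estimation

We begin with a vector that is estimated from arbitrary side information $y$.

**Theorem 1.** *Let $x\in\mathbb R^m$ be square integrable, and let $\Sigma$ be positive definite with $\mathbb E\operatorname{Cov}(x\mid y)\preceq\Sigma$. If $\hat x=f(y)$ satisfies $x-\hat x\in[-D,D]^m$ almost surely, then $h(x\mid y)\le M(D,\Sigma)$.*

*Proof.* Fix $\Lambda\succeq0$. Put $e=x-\hat x$, $\mu=\mathbb E[e\mid y]$ and
$$Z_\Lambda(\mu)=\int_{[-D,D]^m}\mathrm e^{-(t-\mu)^{\mathsf T}\Lambda(t-\mu)/2}dt.$$
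Apply Gibbs' inequality to the conditional law of $e$ and the normalized integrand. Since $e-\mu=x-\mathbb E[x\mid y]$, this gives
$$h(x\mid y)=h(e\mid y)\le\tfrac12\operatorname{tr}(\Lambda\Sigma)+\mathbb E\ln Z_\Lambda(\mu).\tag{6}$$
The function $Z_\Lambda$ is even, and it is log-concave by Prékopa's theorem. Hence $Z_\Lambda(\mu)\le Z_\Lambda(0)$. Now minimize over $\Lambda$. □

The choice $m=1$, $\Lambda=0$ gives the estimation bound of [1].

### 3.1. Bounds on the maximum estimation deviations

For $J>0$, define $\Psi(J)$ by $M(\Psi(J),1)=\frac12\ln(2\pi\mathrm e)-J$, and set $\Psi(0)=\infty$. By Lemma 1, $\Psi$ is continuous and decreasing. Put $J_0=\frac12\ln(\pi\mathrm e/6)$.

For $J\ge J_0$, Lemma 1(ii) gives $\Psi(J)=\sqrt{\pi\mathrm e/2}\,\mathrm e^{-J}$. For $0<J<J_0$ we have $\Lambda_*>0$, so $g_*$ is a truncated Gaussian of variance $1$. With $\rho(a)=\mathbb E[Z^2\mid |Z|\le a]$, this part of the graph is
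$$\Psi=\frac a{\sqrt{\rho(a)}},\qquad J=\frac{1-\rho(a)+\ln\rho(a)}2-\ln P(a),\qquad a>0.$$

**Theorem 2.** *Let $x\in\mathbb R$ be square integrable with $h(x\mid y)>-\infty$, and let $\sigma^2\ge\mathbb E\operatorname{Var}(x\mid y)$. Put $J=\frac12\ln(2\pi\mathrm e\sigma^2)-h(x\mid y)$. Then every $\hat x=f(y)$ satisfies*
$$\|x-\hat x\|_\infty\ \ge\ \tfrac12|\operatorname{supp}(x-\hat x)|\ \ge\ \sigma\Psi(J)\ \ge\ \tfrac12\mathrm e^{h(x\mid y)}.$$
*The last inequality is strict if and only if $J<J_0$.*

*For $J>0$, the maximum deviation equals $\sigma\Psi(J)$ if and only if the error is independent of $y$ and has the density $g_*$ belonging to $(\sigma\Psi(J),\sigma^2)$. This density is uniform if $J\ge J_0$, and is a truncated Gaussian of variance $\sigma^2$ otherwise.*

*Proof.* The first inequality is clear. For the second, suppose that the support has measure $2D<\infty$. Then (6) holds with the integral taken over the support. Among sets of measure $2D$, the interval centered at $\mu$ maximizes that integral. Therefore
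$$h(x\mid y)\le M(D,\sigma^2)=M(D/\sigma,1)+\ln\sigma,$$
which says that $D\ge\sigma\Psi(J)$. The third inequality and its strictness follow from Lemma 1 at $D=\frac12\mathrm e^{h(x\mid y)}$.

If the maximum deviation equals $\sigma\Psi(J)$, every step in the proof of Theorem 1 is an equality for $\Lambda=\Lambda_*$. If $\Lambda_*>0$, then $Z_{\Lambda_*}$ has a strict maximum at $0$, so $\mu=0$ almost surely. In either case, equality in Gibbs' inequality makes $g_*$ the conditional density of the error. The converse is immediate. □

## 4. Bounds for Prediction

Taking the past as side information strengthens (1) and its $m$-step version in [1].

**Theorem 3.** *Let $\{x_k\}_{k\ge0}$ be any square-integrable sequence, and let $\hat x_k=f_k(x_{0,\dots,k-m})$. Assume that $h_k=h(x_k\mid x_{0,\dots,k-m})>-\infty$. Let $s_k^2$ be the least mean-square error of a linear predictor based on the same data, and put $J^{(k)}=\frac12\ln(2\pi\mathrm e s_k^2)-h_k$. Then*
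$$\|x_k-\hat x_k\|_\infty\ge\tfrac12|\operatorname{supp}(x_k-\hat x_k)|\ge s_k\Psi(J^{(k)})\ge\tfrac12\mathrm e^{h_k},$$
*and the last inequality is strict if and only if $J^{(k)}<J_0$.*

*Proof.* Apply Theorem 2 with $y=x_{0,\dots,k-m}$ and $\sigma=s_k$. □

**Corollary 1.** *Suppose that $\mathbb E x_kx_{k+l}\to R(l)$ for every $l\ge0$, and that $h(x_k\mid x_{0,\dots,k-1})\to h>-\infty$. With $J$ given by (4), all $1$-step predictors satisfy $\liminf_k\|x_k-\hat x_k\|_\infty\ge c_0\Psi(J)$.*

*Proof.* For $\sigma>c_0$, some fixed linear predictor of finite order has mean-square error below $\sigma^2$ for all large $k$. Apply Theorem 2, let $k\to\infty$, and then let $\sigma\downarrow c_0$. □

For example, at $J=0.0025$ this bound is about $3.04c_0$, while (2) is about $2.06c_0$.

### 4.1. Prediction of stationary sequences

Fix $S$, $J>0$, $m\ge1$ and $1\le p\le\infty$, and let $h$ be given by (4). Define
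$$D_{m,p}(S,J)=\inf\|x_0-f(x_{\le-m})\|_p.$$
The infimum runs over all $f$ and all centered stationary sequences with spectrum $S$ and entropy rate $h$. By stationarity, it also bounds the error of $f_k(x_{0,\dots,k-m})$ at every finite time $k$. We determine it through three propositions.

An *error model* consists of a stationary sequence $\{\omega_k\}$ in a standard Borel space and an integrable sequence $e_k=\varphi(\omega_k,\omega_{k-1},\dots)$, subject to
$$K:=\operatorname{Cov}\big(e_{0,\dots,m-1}-\mathbb E_{-1}e_{0,\dots,m-1}\big)\preceq\Sigma_m.$$
Here $\mathcal F_k=\sigma(\omega_{\le k})$ and $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. The *entropy* of the model is $h(e_0\mid\mathcal F_{-1})$.

The revisions $d_k=(\mathbb E_ke_{k+j}-\mathbb E_{k-1}e_{k+j})_{0\le j<m}$ form a stationary martingale difference sequence. Let $G$ be their covariance, and let $N$ be the $m\times m$ matrix with ones just below the diagonal and zeros elsewhere. Telescoping gives
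$$e_{0,\dots,m-1}-\mathbb E_{-1}e_{0,\dots,m-1}=\sum_{l=0}^{m-1}N^ld_l,\qquad K=\sum_{l=0}^{m-1}N^lG(N^l)^{\mathsf T}.\tag{7}$$

Call a pair $(s,u)$ of integrable random vectors in $\mathbb R^m$ *admissible* if:

- **(A1)** $\mathbb E[u\mid s]=s$;
- **(A2)** $(s_0,\dots,s_{m-2})$ and $(u_1,\dots,u_{m-1})$ have the same law;
- **(A3)** $u-s$ is square integrable and $\sum_{l=0}^{m-1}N^l\operatorname{Cov}(u-s)(N^l)^{\mathsf T}\preceq\Sigma_m$.

**Proposition 1.** *Every error model yields an admissible pair with $u_0=e_0$ and $h(u_0\mid s)\ge h(e_0\mid\mathcal F_{-1})$. Every admissible pair yields an error model of entropy $h(u_0\mid s)$ in which $e_0$ has the law of $u_0$.*

*Proof.* Given a model, take $u=\mathbb E_0e_{0,\dots,m-1}$ and $s=\mathbb E_{-1}u$. Then (A1) is the tower property, (A2) is stationarity, and (A3) follows from (7). The entropy inequality holds because $s$ is $\mathcal F_{-1}$-measurable.

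Given a pair, define a Markov chain $\omega_k=(u^k,s^k)$ as follows. Draw $s^k$ from the law of $s$ given $(s_0,\dots,s_{m-2})=(u^k_1,\dots,u^k_{m-1})$. Then draw $u^{k+1}$ from the law of $u$ given $s=s^k$. By (A2), these steps preserve the laws of $s$ and $u$. So the chain has a stationary version in which $(s^{k-1},u^k)$ has the law of $(s,u)$.

Put $e_k=u_0^k$. For $1\le j<m$ we have $\mathbb E_ku^{k+1}_{j-1}=s^k_{j-1}=u^k_j$, and induction gives $\mathbb E_ke_{k+j}=u_j^k$. Hence $d_k=u^k-s^{k-1}$, and (7) and (A3) give $K\preceq\Sigma_m$. By the Markov property, the entropy is $h(u_0\mid s)$. □

The next proposition places any error model inside a sequence with spectrum $S$. The prediction $z_k$ may still use side information at this stage.

**Proposition 2.** *For every error model of entropy $h'>-\infty$, there is a jointly stationary, integrable pair $\{x_k,z_k\}$ such that $\{x_k\}$ is centered with spectrum $S$ and*
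$$x_k-z_k=e_k,\qquad h(x_0\mid x_{<0},z_{<m})\ge h'.\tag{8}$$

*Proof.* Since $h'$ is finite, $G\ne0$. Write $G=bb^{\mathsf T}$, where $b$ has full column rank and rows $b_0,\dots,b_{m-1}$. Then $d_k=b\xi_k$ for stationary martingale differences $\xi_k$ with identity covariance.

By (7), $T(b)T(b)^{\mathsf T}=K\preceq T(c)T(c)^{\mathsf T}$. Thus $T(c)^{-1}T(b)$ is a lower triangular block Toeplitz contraction. The Carathéodory–Schur theorem provides $\phi$ with real coefficients and $\|\phi\|\le1$ such that the expansion $C\phi=\sum_{j\ge0}b_jz^j$ begins with the given rows.

Let $\{\zeta_k\}$ be an independent centered stationary Gaussian sequence with spectral density $(1-\|\phi\|^2)S$. Then
$$x_k=\sum_{j\ge0}b_j\xi_{k-j}+\zeta_k$$
has spectrum $S$. Since $e_k-\mathbb E_{k-m}e_k=\sum_{j<m}b_j\xi_{k-j}$, the variable $z_k=x_k-e_k$ is measurable with respect to $\mathcal F_{k-m}\vee\sigma(\zeta)$. Therefore
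$$h(x_0\mid x_{<0},z_{<m})\ge h(x_0\mid\mathcal F_{-1},\zeta)=h(e_0\mid\mathcal F_{-1})=h'.\qquad\square$$

We now remove the side information by writing it into the low-order digits of the data. This has to be done with no decoding error, since a single error could ruin the maximum deviation. It must also preserve the spectrum exactly and cost almost no entropy.

**Proposition 3.** *Let $\{x_k,z_k\}$ be as in Proposition 2, and let $h<h'$ and $\varepsilon>0$. There are a centered stationary sequence with spectrum $S$ and entropy rate exactly $h$, and a time-invariant $m$-step predictor using finitely many of its values, whose error $e'$ satisfies*
$$\|e'\|_p\le\|e_0\|_p+\varepsilon,\qquad|\mathbb Ee'|\le|\mathbb Ee_0|+\varepsilon.\tag{9}$$

*Proof.* Put $\Delta=\varepsilon/2$ and $\gamma_j=c_j/c_0$. Fix $0<\eta\le\frac12$ so small that
$$\sqrt{2R(0)}+\ln(2\mathrm e\eta)<h<h'-6\eta.\tag{10}$$
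We shall choose a context length $\ell\ge1$, a period $W>\ell$ and a mesh $\delta\in(0,1]$, in that order.

*Step 1: the code.* The labels $q_k=\lfloor z_{k+m}/\Delta\rfloor$ are integrable and integer-valued, so they have finite entropy. Put $H_*=H(q_0\mid x_{\le0},q_{<0})$, and define the context
$$\kappa_k=\big(\lfloor2^\ell x_{k-\ell}\rfloor,\dots,\lfloor2^\ell x_k\rfloor,\ q_{k-\ell},\dots,q_{k-1}\big).$$
As $\ell\to\infty$, the fields $\sigma(\kappa_0)$ increase to $\sigma(x_{\le0},q_{<0})$. Fix $\ell$ with $H(q_0\mid\kappa_0)\le H_*+\eta$. Let $\pi(\cdot\mid\kappa)$ be the law of $q_0$ given $\kappa_0=\kappa$, chosen arbitrarily when $\kappa$ has probability zero.

In $(-\frac12,\frac12)$, choose disjoint Borel sets $A(i)$, $i\in\mathbb Z$, with $|A(i)|=\eta2^{-|i|}/3$. Their total measure is $\eta$. For each $\kappa$, choose disjoint Borel sets $B(i\mid\kappa)$ in the rest of the interval, with $|B(i\mid\kappa)|=(1-\eta)\pi(i\mid\kappa)$. Take all these sets symmetric about $0$.

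*Step 2: the encoder.* Let the $\tau_k$ be uniform on $[0,1)$, independent of one another and of $\{x_k,z_k\}$. Set $\nu_k=0$ for $k<0$. For $k\ge0$, define recursively
$$y_k=x_k+\sum_{j\ge1}\gamma_j\nu_{k-j},\qquad a_k=\lfloor y_k/\delta+\tau_k\rfloor,$$
$$r_k=\sum_{j>m}\gamma_j\nu_{k+m-j},\qquad q'_k=q_k+\lfloor r_k/\Delta+\tfrac12\rfloor.$$
For $k\ge\ell$, form $\kappa'_k$ like $\kappa_k$, with $(\delta a_j,q'_j)$ in place of $(x_j,q_j)$.

Call $k$ a *reset time* if $k\bmod W<\ell$. At reset times let $I_k=A(q_k')$. At other times let $I_k$ be whichever of $A(q'_k)$ and $B(q'_k\mid\kappa'_k)$ has the larger measure, taking the former in a tie. Using a fresh independent random input, draw $\theta_k$ uniformly from $I_k$, and set
$$x'_k=\delta(a_k+\theta_k),\qquad\nu_k=x'_k-y_k.$$

We have $|\nu_k|\le3\delta/2$. The rounding is unbiased and $I_k$ is symmetric. So $\nu_k$ has mean zero given the entire sequence $\{x_j,z_j\}$ and all random inputs before time $k$. In particular, the $\nu_k$ are orthogonal to one another and to all $x_j$. Moreover,
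$$x'_k=x_k+\sum_{j\ge0}\gamma_j\nu_{k-j}.\tag{11}$$
Since $\sum\gamma_j^2<\infty$, both $\|r_k\|_2$ and $\|\delta a_k-x_k\|_2$ are $O(\delta)$, uniformly in $k$ and $W$.

*Step 3: the predictor.* The value $x'_k$ determines $a_k$ and $\theta_k$. If $\theta_k\in A(i)$, then $q_k'=i$. Otherwise $q'_k$ is determined by $\theta_k$ and $\kappa'_k$. Any $W+\ell$ consecutive times contain $\ell$ consecutive times with $\theta_k\in\bigcup_iA(i)$, and from such a run all later labels can be read in turn. Hence one fixed function $Q$ satisfies
$$q'_k=Q(x'_{k-W-\ell+1,\dots,k})\qquad\text{for all }k\ge W+\ell-1.$$

Predict $x'_{k+m}$ by $\Delta q'_k$. By (11), the error minus $e_{k+m}$ equals
$$(z_{k+m}-\Delta q_k)+\big(r_k-\Delta\lfloor r_k/\Delta+\tfrac12\rfloor\big)+\sum_{j=0}^m\gamma_j\nu_{k+m-j}.$$
The first two terms are at most $\Delta$ and $\Delta/2$ in absolute value. So for small $\delta$, almost surely,
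$$|x'_{k+m}-\Delta q'_k-e_{k+m}|\le2\Delta=\varepsilon.\tag{12}$$

*Step 4: the entropy.* Let $\mathcal G_k$ be generated by $x_{\le k}$, $q_{\le k}$ and the random inputs up to time $k$. Given $\mathcal G_{k-1}$, the set $\delta(a_k+I_k)$ is a function of $(a_k,q'_k)$, and different pairs give disjoint sets. Given also this pair, $x'_k$ is uniform on the set. Thus
$$h(x'_k\mid\mathcal G_{k-1})=\big[H(a_k\mid\mathcal G_{k-1})+\ln\delta\big]+H(q'_k\mid a_k,\mathcal G_{k-1})+\mathbb E\ln|I_k|.$$

Given $\mathcal G_{k-1}$ and $\tau_k$, the index $a_k$ confines $x_k$ to an interval of length $\delta$. So the bracket is at least
$$h(x_k\mid\mathcal G_{k-1},\tau_k)=h(x_k\mid x_{<k},q_{<k})\ge h',$$
by (8). Since $q'_k-q_k$ is $\mathcal G_{k-1}$-measurable, the next term is at least $H(q_k\mid x_k,\tau_k,\mathcal G_{k-1})=H_*$. Writing $U_k=-\ln|I_k|\ge0$, we obtain
$$h(x'_k\mid x'_{0,\dots,k-1})\ge h'+H_*-\mathbb EU_k.\tag{13}$$

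Because $|I_k|\ge|A(q'_k)|$, we have $U_k\le\ln(3/\eta)+|q_k|+|r_k|/\Delta+1$. Hence the $U_k$ are uniformly integrable over all $k$, $W$ and $\delta\le1$. Fix $W$ so that $(\ell/W)\sup\mathbb EU_k\le\eta$.

By (8), $x_0$ has no atoms. The $O(\delta)$ estimates of Step 2 therefore show that $(q'_k,\kappa'_k)=(q_k,\kappa_k)$ with probability tending to $1$ as $\delta\to0$, uniformly in $k\ge\ell$. On this event, away from reset times, $U_k\le2\eta-\ln\pi(q_k\mid\kappa_k)$. For small $\delta$, the complementary event contributes at most $\eta$ to $\mathbb EU_k$. So $\mathbb EU_k\le H_*+4\eta$ away from reset times, and (13) yields
$$\liminf_n h(x'_{0,\dots,n-1})/n\ge h'-5\eta.$$

*Step 5: stationarity and the spectrum.* By (11) and the Azuma–Hoeffding inequality, the squares of the $x'_k$ are uniformly integrable. Also,
$$\mathbb Ex'_kx'_{k+l}=R(l)+\sum_{j\ge0}\gamma_j\gamma_{j+l}\,\mathbb E\nu_{k-j}^2.$$
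Pass to a subsequence along which $n^{-1}\sum_{k<n}\mathbb E\nu_k^2\to\beta c_0^2$. For small $\delta$ we have $0\le\beta\le\eta$. By dominated convergence, the averaged covariances tend to $(1+\beta)R(l)$.

Lemma 2 now gives a centered stationary sequence with spectrum $(1+\beta)S$ and entropy rate at least $h'-5\eta$. The error of the predictor $\Delta Q$ is a Borel function of a finite window, so its averaged law converges as well. By (12), Fatou's lemma and uniform integrability, the limiting error satisfies (9).

*Step 6: the exact entropy rate.* Repeat the construction with $I_k=A(q'_k)$ at all times. This gives a second centered stationary sequence $\{x''_k\}$, with spectrum $(1+\beta'')S$ for some $0\le\beta''\le\eta$. The same predictor $\Delta Q$ satisfies (9) for it, and its entropy rate is finite by (13).

Almost surely, $x''_0$ lies in the set $\delta(\mathbb Z+\bigcup_iA(i))$. The integral of $\mathrm e^{-|t|}$ over this set is at most $2\mathrm e\eta$. By Gibbs' inequality and (10), the entropy rate is at most
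$$h(x''_0)\le\mathbb E|x''_0|+\ln(2\mathrm e\eta)<h.$$

Mix the laws of the two sequences with weights $1-t$ and $t$. Divide the result by $(1+(1-t)\beta+t\beta'')^{1/2}\ge1$, and rescale the predictor accordingly. The spectrum is now exactly $S$, and (9) still holds. Entropy rate is affine under mixing, so the resulting rate is continuous in $t$. By (10), it is above $h$ at $t=0$ and below $h$ at $t=1$. Some $t$ therefore gives exactly $h$. □

We arrive at the main result.

**Theorem 4.** *For every spectrum $S$ and all $J>0$, $m\ge1$ and $1\le p\le\infty$,*
$$D_{m,p}(S,J)=\inf\Big\{\|u_0\|_p:\ (s,u)\text{ admissible},\ \ h(u_0\mid s)\ge\tfrac12\ln(2\pi\mathrm e c_0^2)-J\Big\}.\tag{14}$$
*This is also the infimum of $\|e_0\|_p$ over error models of entropy at least $h$. The value of $D_{m,p}$ does not change if the predictors are required to be unbiased and to use finitely many data points.*

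*Proof.* The infima over pairs and over models agree by Proposition 1.

Take a sequence and a predictor with finite error norm in the definition of $D_{m,p}$. Put $\omega_k=x_k$ and $e_k=x_k-f(x_{\le k-m})$. The predictions of $x_0,\dots,x_{m-1}$ are all $\mathcal F_{-1}$-measurable. Hence
$$K=\mathbb E\operatorname{Cov}(x_{0,\dots,m-1}\mid x_{<0})\preceq\Sigma_m,\qquad h(e_0\mid\mathcal F_{-1})=h.$$
So we have an error model, which proves "$\ge$".

Conversely, take a model of entropy at least $h$. Multiplying it by an independent random sign, recorded in every $\omega_k$, we may assume that $\mathbb Ee_0=0$. Independently, let $\tilde e_k=\sum_{j<m}c_j\xi_{k-j}$, where the $\xi_k$ are independent standard normal variables conditioned on $[-a,a]$. This is a bounded, centered error model. Since $J>0$, its entropy exceeds $h$ for large $a$.

For $0<t<1$, the sequence $\sqrt{1-t}\,e_k+\sqrt t\,\tilde e_k$ is an error model for the joint filtration. By the entropy power inequality, applied conditionally, its entropy exceeds $h$. Apply Propositions 2 and 3 to it, and then remove the bias of the predictor, which is at most $\varepsilon$. The resulting error has norm at most $\|e_0\|_p+\sqrt t\,\|\tilde e_0\|_p+2\varepsilon$. Let $t,\varepsilon\to0$. □

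Formula (14) involves a single probability law on $\mathbb R^{2m}$, and its constraints are convex in that law. It sees the spectrum only through $c_0,\dots,c_{m-1}$.

### 4.2. Bounds on the maximum prediction deviations

Write $D_m=D_{m,\infty}(S,J)$. By Lemma 1, there is a unique $L_m$ with
$$M(L_m,\Sigma_m)=mh.$$
It can be computed from the finite-dimensional convex problem (5). Let $D_*$ be the infimum of $\|e_0\|_\infty$ over centered stationary sequences with entropy rate at least $h$ and spectral density at most $S$.

**Theorem 5.** *We have $L_m\le D_m\le D_*$ for all $m$. Moreover,*
$$D_1=L_1=c_0\Psi(J),\qquad\lim_{m\to\infty}L_m=\lim_{m\to\infty}D_m=D_*.$$

*Proof.* Apply Theorem 1 to $x_{0,\dots,m-1}$ with $y=x_{<0}$. All $m$ predictions are functions of $y$, and the conditional entropy is $mh$. This gives $L_m\le D_m$. For $m=1$, independent errors with the density $g_*$ belonging to $(L_1,c_0^2)$ form a model of entropy $h$. So $D_1=L_1$ by Theorem 4.

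Let $\{e_k\}$ compete in the definition of $D_*$, and take $\omega_k=e_k$. For $\alpha\in\mathbb R^m$, the number $\alpha^{\mathsf T}K\alpha$ is at most the least mean-square error in predicting $\alpha^{\mathsf T}e_{0,\dots,m-1}$ linearly from $e_{<0}$. That error is monotone in the spectral density, and it equals $\alpha^{\mathsf T}\Sigma_m\alpha$ for $S$. So $\{e_k\}$ is an error model, and $D_m\le D_*$.

It remains to show that $D_*\le L:=\liminf L_n$ when $L<\infty$. Along a subsequence with $L_n\to L$, let $X^{(n)}$ have the density $g_*$ belonging to $(L_n,\Sigma_n)$. It is centered and has entropy $nh$. Its covariance is dominated by $\Sigma_n$, and hence by the Toeplitz matrix $(R(|i-j|))$. Lemma 2 gives a centered stationary sequence that is bounded by $L$ and has entropy rate at least $h$. All its covariance matrices are dominated by those of $S$, so it has a spectral density at most $S$. □

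We next compare $D_m$ with a semidefinite program, with constants that depend on neither $m$ nor $S$. For $J\ge0$ and $t>1$, put
$$V_m(J)=\min\big\{\|b\|:\ b\in\mathbb R^m,\ b_0\ge c_0\mathrm e^{-J},\ \|T(c)^{-1}T(b)\|\le1\big\},$$
$$\epsilon(t)=-(1+t^2/2)\ln P(t-1/t).$$
Here $\|b\|$ is the Euclidean norm. The choice $b_j=c_j$ shows that $V_m\le\sigma_m$.

**Theorem 6.** *We have $D_{m,2}(S,J)=V_m(J)$. If $t>1$ and $\epsilon(t)\le J$, then*
$$V_m(J)\le D_m\le t\,V_m\big(J-\epsilon(t)\big).$$

*Proof.* Take a model of entropy at least $h$, and let $b$ be the first column of $G$ divided by $\sqrt{G_{00}}$. By Cauchy–Schwarz, $bb^{\mathsf T}\preceq G$. So (7) gives $T(b)T(b)^{\mathsf T}\preceq\Sigma_m$. The Gaussian entropy bound gives $b_0^2=G_{00}\ge\mathrm e^{2h}/(2\pi\mathrm e)=c_0^2\mathrm e^{-2J}$. Thus $b$ is feasible, and
$$\|e_0\|_\infty^2\ge\|e_0\|_2^2\ge\operatorname{tr}G\ge\|b\|^2\ge V_m(J)^2.$$

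For the upper bounds, let $0\le\epsilon\le J$, and let $b$ attain $V_m(J-\epsilon)$. Suppose that $\{\xi_k\}$ is stationary, with $\operatorname{Cov}(\xi_{0,\dots,m-1})\preceq I$ and entropy rate at least $\frac12\ln(2\pi\mathrm e)-\epsilon$. Then $e_k=\sum_{j<m}b_j\xi_{k-j}$, with $\omega_k=\xi_k$, satisfies $K\preceq T(b)T(b)^{\mathsf T}\preceq\Sigma_m$ and has entropy at least $h$. Gaussian white noise and $\epsilon=0$ give $D_{m,2}\le V_m(J)$.

For the maximum deviation, let
$$\mathcal K=\Big\{\xi\in\mathbb R^n:\ \Big|\sum_{j<m}b_j\xi_{k-j}\Big|\le\|b\|\ \text{ for }m-1\le k<n\Big\}.$$
Let $\psi(t)\le0$ be the logarithm of the standard Gaussian measure of $t\mathcal K$. Šidák's inequality gives $\psi(t)\ge n\ln P(t)$. By Prékopa's theorem $\psi$ is concave, so
$$\psi'(t)\le t\big(\psi(t)-\psi(t-1/t)\big)\le-nt\ln P(t-1/t).$$

Let $X^{(n)}$ be a standard Gaussian vector conditioned on $t\mathcal K$. Differentiating $t^n\int_{\mathcal K}\mathrm e^{-t^2\|\xi\|^2/2}d\xi$ shows that $\mathbb E\|X^{(n)}\|^2=n-t\psi'(t)$. Hence
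$$h(X^{(n)})=\tfrac n2\ln(2\pi\mathrm e)+\psi(t)-\tfrac12t\psi'(t)\ge n\big(\tfrac12\ln(2\pi\mathrm e)-\epsilon(t)\big).$$
The vector $X^{(n)}$ is centered. By the Brascamp–Lieb inequality, its covariance is $\preceq I$ and its coordinates have fourth moments at most $3$. Lemma 2 now supplies a sequence $\{\xi_k\}$ as above, with $\epsilon=\epsilon(t)$ and $|e_k|\le t\|b\|$. Theorem 4 finishes the proof. □

For instance, $\epsilon(4)<0.002$. So $V_m(J)\le D_m\le4V_m(J-0.002)$ for all $S$, all $m$ and all $J\ge0.002$. Theorem 6 also shows that $D_*<\infty$, because $V_m^2\le R(0)$.

For $m=2$ and scalar data, $\|T(\phi)\|\le1$ means $|\phi_1|\le1-\phi_0^2$. This gives
$$V_2(J)^2=c_0^2\mathrm e^{-2J}+\big(|c_1|\mathrm e^{-J}-c_0(1-\mathrm e^{-2J})\big)_+^2.$$
If $C(z)=\mathrm e^{\alpha z}$, then $D_2\ge\alpha\mathrm e^{-J}-1$, while (2) does not depend on $\alpha$. The gain over (2) is therefore unbounded at every fixed $J$, already for two steps. It is also unbounded for every fixed spectrum and horizon, as the next corollary shows.

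**Corollary 2.** *For fixed $S$ and $m$, as $J\to0$, both $D_m$ and $L_m$ equal $\sigma_m\sqrt{2\ln(1/J)}+o(1)$.*

*Proof.* Take $\Lambda=\Sigma_m^{-1}$ in (5), and drop the constraints on all coordinates but the last. This gives $mh\le m(h+J)+\ln P(L_m/\sigma_m)$. Hence $1-P(L_m/\sigma_m)\le mJ$, which is the required lower estimate.

For the upper estimate, choose $t$ with $\epsilon(t)=J$. Since $\ln\epsilon(t)=-t^2/2+O(\ln t)$ as $t\to\infty$, we have $t=\sqrt{2\ln(1/J)}+o(1)$. Theorem 6 gives $D_m\le t\sigma_m$. □

### 4.3. The range of the "uniformizing-whitening principle"

Fang and Zhu [1] proposed a white uniform error as the mark of an optimal predictor. We can now say for which $S$, $J$ and $m$ the corresponding bound can be approached.

Let $w_p$ be the extremal density for (3). It is proportional to $\exp(-|t|^p/(pF_p^p))$ for $p<\infty$, and is uniform on $[-F_\infty,F_\infty]$ for $p=\infty$. It has entropy $h$ and $\mathcal L_p$ norm $F_p$. Let $v_p$ be its variance.

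**Theorem 7.** *If $v_p\le\lambda_{\min}(\Sigma_m)$, then $D_{m,p}(S,J)=F_p$. Otherwise $D_{m,p}(S,J)>F_p$. In particular, (2) is optimal for $m$-step prediction if and only if*
$$J\ge\frac12\ln\frac{\pi\mathrm e}6+\frac12\ln\frac{c_0^2}{\lambda_{\min}(\Sigma_m)}.$$

*Proof.* The inequality $D_{m,p}\ge F_p$ is the bound of [1, 2]. If $v_p\le\lambda_{\min}(\Sigma_m)$, independent errors with density $w_p$ form an error model, and Theorem 4 gives equality.

Suppose that $v_p>\lambda_{\min}(\Sigma_m)$. For $p=\infty$, Lemma 1(ii) gives $M(F_\infty,\Sigma_m)<mh$, so $D_m\ge L_m>F_\infty$.

For $p<\infty$, let $\alpha$ be a unit eigenvector for $\lambda_{\min}(\Sigma_m)$. For $\lambda\ge0$, put
$$\chi(\lambda)=\frac\lambda2\lambda_{\min}(\Sigma_m)+\ln\int w_p^{\otimes m}(t)\,\mathrm e^{-\lambda(\alpha^{\mathsf T}t)^2/2}dt.$$
Then $\chi(0)=0$ and $\chi'(0)=\frac12(\lambda_{\min}(\Sigma_m)-v_p)<0$. Fix $\lambda>0$ with $\chi(\lambda)<0$.

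In any model of entropy at least $h$, the chain rule gives $h(e_{0,\dots,m-1}\mid\mathcal F_{-1})\ge mh$. Repeat the proof of Theorem 1 with $\Lambda=\lambda\alpha\alpha^{\mathsf T}$, replacing the indicator of the cube by the even log-concave function $w_p^{\otimes m}$. This gives
$$mh\le-m\,\mathbb E\ln w_p(e_0)+\chi(\lambda)=mh+\frac mp\Big(\frac{\|e_0\|_p^p}{F_p^p}-1\Big)+\chi(\lambda).$$
Therefore $D_{m,p}^p\ge F_p^p\big(1-p\chi(\lambda)/m\big)>F_p^p$. The last assertion follows from $v_\infty=\mathrm e^{2h}/12$ and (4). □

For $m=1$ and $0<J<J_0$, Theorem 2 identifies what replaces the uniform law. An error with maximum deviation $c_0\Psi(J)$ must be independent of the past and truncated Gaussian with variance $c_0^2$. The predictor is then the conditional mean and has the same mean-square error as the best linear predictor, so the two coincide. Conversely, the linear process with filter $C/c_0$ and independent innovations of this law attains the bound.

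## 5. Conclusion

We have found the best possible bound on the maximum deviation, and on every $\mathcal L_p$ norm, of the $m$-step prediction error in terms of the power spectrum and the entropy rate. Two questions remain. For $2\le m<\infty$, we do not have a closed form for (14) with $p=\infty$ below the threshold of Theorem 7. Also, the sequences built in Proposition 3 need not be ergodic, and it would be of interest to know whether mixing or smoothness assumptions raise the bound.
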